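# On the Convergence of Safeguarded Multiplicative Updates to Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin added a safeguard to the multiplicative update for non-negative matrix factorization so that every limit point is stationary. This paper asks whether the safeguard changes which stationary points attract the iterates. It does: it can stabilize a strict saddle point. For every rank $r\ge2$ and all values of the safeguard parameters, we find an open set of data matrices, each with an open set of starting points from which the algorithm converges linearly to a strict saddle point in the interior of the feasible region. The saddle point can have $\lfloor r/3\rfloor$ directions of negative curvature, and its error can exceed the optimum by any factor. Such convergence is necessarily chaotic, in that the safeguard must switch with positive entropy. A one-line change of the safeguard keeps Lin's guarantee and avoids strict saddle points from almost every start.

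## 1 Introduction

Non-negative matrix factorization (NMF) approximates an $n\times m$ matrix $V\ge0$ by a product of non-negative matrices $W\in R^{n\times r}$ and $H\in R^{r\times m}$, where $r<\min(n,m)$. We consider the least-squares formulation

$$\min_{W,H\ge0}\quad f(W,H)\equiv\tfrac12\|V-WH\|^2, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. A standard method for (1) is the multiplicative update of Lee and Seung (2001). Lin (2007) enlarged its step size at small entries with a negative gradient, and proved that all limit points of the modified algorithm are stationary. Since the purpose of stationarity is to locate local minima, we ask about a possible side effect: *can the safeguard turn a saddle point that repels the original update into one that attracts?*

Earlier work suggests that it cannot. Many smooth first-order methods avoid strict saddle points from almost every start (Lee et al., 2019), and Panageas et al. (2020) proved such a result for a multiplicative weights method for NMF. Badeau et al. (2010) studied the Lyapunov stability of multiplicative updates. The closest counterexamples that we know involve a constraint or a non-smooth term at the limit. Projected gradient descent can reach a degenerate saddle point on the boundary (Nouiehed et al., 2018). A method for sparse optimization with two kinds of steps can reach one where strict complementarity fails (arXiv:2612.49702, Proposition 7.3). Muşat and Boumal (2025) explain why discontinuous step sizes defeat the usual avoidance proofs, and recover avoidance by making the step size eventually constant.

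We show that the answer is yes. No constraint is active at our limits, and the effect survives all small perturbations of $V$. The safeguard acts as an on–off feedback controller. It is known in control theory that such controllers can confine an unstable system through chaotic motion, and that confinement requires entropy (Delchamps, 1990; Nair et al., 2004). Our task is to find this mechanism inside the algorithm.

Section 2 locates a discontinuity in Lin's update. Section 3 gives a condition under which it traps the iterates, and Section 4 constructs data satisfying that condition. Section 5 proves that chaos is necessary and removes the discontinuity. Section 6 discusses the scope of the results.

## 2 The Modified Update and Its Discontinuity

We study Algorithm 2 of Lin (2007).

**Algorithm 1** Lin's modified update

Given $\sigma>0$, $\delta>0$ and $W^1,H^1\ge0$, for $k=1,2,\ldots$ set

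$$H^{k+1}_{bj}=H^k_{bj}-\frac{\bar H^k_{bj}}{((W^k)^TW^k\bar H^k)_{bj}+\delta}\nabla_Hf(W^k,H^k)_{bj}, \tag{2}$$

$$W^{k+1}_{ia}=W^k_{ia}-\frac{\bar W^k_{ia}}{(\bar W^kH^{k+1}(H^{k+1})^T)_{ia}+\delta}\nabla_Wf(W^k,H^{k+1})_{ia}. \tag{3}$$

Here

$$\bar H_{bj}\equiv\begin{cases}\max(H_{bj},\sigma)&\text{if }(\nabla_Hf)_{bj}<0,\\ H_{bj}&\text{otherwise,}\end{cases} \tag{4}$$

and $\bar W$ is defined likewise. An entry is *lifted* if the bar changes it. The case $\sigma=\delta=0$ is Lee and Seung's update.

A feasible $z=(W,H)$ is *stationary* if $\nabla f(z)\ge0$, with equality at every positive entry of $z$. It is *non-degenerate* if, in addition, the gradient is positive at every zero entry. A stationary point is a *strict saddle point* if the Hessian restricted to the positive entries has a negative eigenvalue.

We use the following inequality (Lee and Seung, 2001; Lin, 2007, Lemma 1). If $W\ge0$, $\delta\ge0$, and $\bar h\ge0$ is positive on an index set $I$, then

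$$\operatorname{diag}\left(\frac{(W^TW\bar h)_b+\delta}{\bar h_b}\right)_{b\in I}\succeq(W^TW)_{II}. \tag{5}$$

Suppose $H_{bj}<\sigma$ and its gradient changes sign. The step for $H_{bj}$ varies continuously, because it passes through zero. However, the denominator for another entry $H_{cj}$ jumps by $(W^TW)_{cb}(\sigma-H_{bj})$. Thus the sign of one gradient entry controls the speed of other entries. A model for what can follow is

$$t\mapsto\alpha t-\operatorname{sign}(t),\qquad1<\alpha<2.$$

Both branches expand, yet $[-1,1]$ is invariant. There are two difficulties in realizing this model:

1. The jump is small when $\sigma$ is small, so it can control only iterates that approach the saddle point in a particular direction.
2. The jump also excites stable modes. These enter the gradient and may hide the sign of the unstable mode.

The next two sections address them in turn.

## 3 A Condition for Trapping

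Fix $V_0$, a point $z_0=(W_0,H_0)$, a number $\sigma_0\ge0$, and $d$ *marked* positions $(b_i,j_i)$ in distinct columns of $H$. We make three assumptions.

**(A1)** $\nabla f(z_0)=0$ and the Hessian has nullity $r^2$. All entries of $W_0$ exceed $\sigma_0$. The matrix $H_0\ge0$ has rank $r$ and no zero column, and its marked entries equal $\sigma_0$.

The function $f$ is constant on each orbit $\{(W\theta^{-1},\theta H):\theta\in GL_r\}$. Write $H^\dagger=H^T(HH^T)^{-1}$. By (A1), the Hessian is non-singular on the slice $HH_0^\dagger=I$. For $V$ near $V_0$, this slice therefore contains a zero $z(V)$ of $\nabla f$ that depends analytically on $V$. We use the local coordinates

$$\theta=HH_0^\dagger,\qquad x=(W\theta,\theta^{-1}H)-z(V).$$

Consider one iteration in which $\bar W=W$ and $\bar H$ is obtained by adding a free parameter $\epsilon_i$ to the $i$th marked entry. We allow different values of $\delta$ in (2) and (3). Put $\pi=(V,\theta,\delta)$ and $\pi_0=(V_0,I,0)$. This iteration is analytic and fixes all points with $x=0$, so

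$$\theta^+=\theta+O(\|x\|),\qquad x^+=L(\pi,\epsilon_1,\ldots,\epsilon_d)x+O(\|x\|^2). \tag{6}$$

The marked entries of $\nabla_Hf$ form a vector $G(\pi)x+O(\|x\|^2)\in R^d$. Let $L$, $L_i=\partial L/\partial\epsilon_i$ and $G$ denote values at $\pi_0$ with all $\epsilon_i=0$.

**(A2)** $L$ has a simple eigenvalue $\lambda\in(0,1)$ whose eigenvector $w$ satisfies $Gw=0$. Each unmarked entry of $H_0$ either exceeds $\sigma_0$, or its gradient entry has a positive derivative along $w$.

Let $\ell$ be the left eigenvector with $\ell w=1$. Let $M$ be the restriction of $L/\lambda$ to $\ker\ell$, and let $B$ have columns $(I-w\ell)L_iw/\lambda$.

**(A3)** There is a non-empty compact set $\mathcal T\subset\ker\ell$ such that $My-Bs/2$ is interior to $\mathcal T$ whenever $y\in\mathcal T$, $s\in\{\pm1\}^d$, and $s_i(Gy)_i\ge0$ for all $i$.

Let $w(\pi)$ continue $w$ as an eigenvector of $L(\pi,0)$, with $\ell w(\pi)=1$. With $\mathbf 1$ the vector of ones, define

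$$\psi(\pi)=G(\pi)w(\pi),\qquad y_c=(I-M)^{-1}B\mathbf 1/2.$$

**Theorem 1** *Under (A1)–(A3) there is $\epsilon_0>0$ with the following property. Let $0<\epsilon<\epsilon_0$, and let $(\pi^*,\sigma)$ be within $\epsilon_0$ of $(\pi_0,\sigma_0)$, where $\pi^*=(V,\theta^*,\delta)$. Suppose the point $(W^*,H^*)$ with coordinates $(\theta^*,0)$ is positive, and*

$$\max_i|\sigma-H^*_{b_ij_i}-\epsilon|<\epsilon_0\epsilon,\qquad\|\psi(\pi^*)+\epsilon Gy_c\|<\epsilon_0\epsilon. \tag{7}$$

*Then, from a non-empty open set of positive starting points, Algorithm 1 converges linearly to a positive point on the orbit of $(W^*,H^*)$.*

**Proof.** All implied constants depend only on the objects in (A1)–(A3). Put $w^*=w(\pi^*)$, with eigenvalue $\lambda^*$. For small $a_0\le(\epsilon_0\epsilon)^2$, consider the points with

$$x=a\big(w^*+\epsilon(y_c+y)\big),\quad0<a\le a_0,\quad y\in\mathcal T,\quad\|\theta-\theta^*\|\le\sqrt{a_0}. \tag{8}$$

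By (A1) and (A2), only marked entries can be lifted. By (7), their gradients form the vector $a\epsilon(Gy+O(\epsilon_0))$. Let $s_i=-1$ if the $i$th of them is negative, and $s_i=1$ otherwise. Then $s_i(Gy)_i\ge-O(\epsilon_0)$, and the algorithm performs (6) with

$$\epsilon_i=\epsilon\big((1-s_i)/2+O(\epsilon_0)\big).$$

Therefore

$$x^+/a=\lambda^*w^*+\epsilon\Big(L(y_c+y)+\sum_i\frac{1-s_i}2L_iw+O(\epsilon_0)\Big).$$

Write $x^+$ in the form (8), with $a^+=\ell x^+$. The definition of $y_c$ gives

$$a^+=(\lambda+O(\epsilon_0))a,\qquad y^+=My-Bs/2+O(\epsilon_0).$$

For small $\epsilon_0$, compactness and (A3) imply $y^+\in\mathcal T$, and $0<a^+\le(1+\lambda)a/2$. By (6), the total change in $\theta$ while (8) holds is $O(a_0)$.

Now start with $0<a<a_0$, $y$ interior to $\mathcal T$, and $\|\theta-\theta^*\|<a_0$. These conditions define a non-empty open set. If $a_0$ is small, induction shows that (8) holds forever, and $(\theta,x)$ converges linearly to a point with $x=0$. The iterates and their limit are close to $(W^*,H^*)$, so they are positive. □

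## 4 Saddle Points That Attract the Iterates

Near a matrix of rank one, the iteration separates into fast and slow modes, and (A3) can be checked by hand.

Let $H\ge0$ have rank $r$, columns $h_j$, and column sums $v_j>0$. Put $q_j=h_j/v_j$, with entries $q_{bj}$, and assume $v_j=1$ in marked columns. Let $u=\mathbf 1/\sqrt n$. For small $\eta>0$ define

$$W=u\mathbf 1^T+\eta\Omega,\qquad V=WH-\eta R, \tag{9}$$

where $u^T\Omega=0$, $u^TR=0$, $\Omega^TR=0$ and $RH^T=0$. Then $V$ and $W$ are positive, and $\nabla f(W,H)=0$.

The slow modes will be described by the space

$$\mathcal Y=\{P\in R^{r\times m}:\mathbf 1^TP=0,\ PH^T=0\}.$$

Let $\Lambda=\operatorname{diag}(Hv)$ and $\Phi=I-H^T\Lambda^{-1}H$. The matrix $HH^T\Lambda^{-1}$ is column stochastic and similar to a positive definite matrix. Its eigenvalues thus lie in $(0,1]$, and $|\Phi_{jl}|\le1$. For $P\in\mathcal Y$ with columns $p_j$, define

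$$\beta(P)=\Lambda^{-1}\sum_j(q_j^Tp_j)h_j,\qquad g(P)_{bj}=P_{bj}-q_j^Tp_j+\beta(P)^Th_j. \tag{10}$$

Define $c_{bj}\in\mathcal Y$ by $g(P)_{bj}=\langle c_{bj},P\rangle$, and write $c_i=c_{b_ij_i}$. Two symmetric operators on $\mathcal Y$ are given by

$$\begin{aligned}\langle P,\mathcal AP\rangle&=\|\Omega P\|^2-\|H^\dagger PR^T\|^2,\\ \langle P,\mathcal CP\rangle&=\sum_jp_j^T\big(\operatorname{diag}(q_j)-q_jq_j^T\big)p_j+\beta(P)^T\Lambda\beta(P).\end{aligned} \tag{11}$$

We assume $\mathcal C\succ0$ and write $\langle P,P'\rangle_*=\langle P,\mathcal C^{-1}P'\rangle$. The operator $\mathcal{CA}$ is self-adjoint for this inner product.

**Theorem 2** *Let $P\in\mathcal Y$ be such that $g=g(P)$, with columns $g_j$, vanishes at the marked positions. Put*

$$N_{il}=-\sum_bq_{bj_l}g_{bj_l}\langle c_i,c_{bj_l}\rangle_*,\qquad\rho=\max_i\sum_l\big|\Phi_{j_ij_l}\,q_{j_l}^Tg_{j_l}\big|.$$

*Assume the following for some $\kappa>0$.*

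1. *$(1+\kappa)\rho<N_{\min}\equiv\min_i\big(N_{ii}-\sum_{l\ne i}|N_{il}|\big)$.*
2. *$\mathcal{CA}$ has eigenvalue $-1$ on $c_1,\ldots,c_d$ and eigenvalue $\kappa$ on $\mathcal CP$. Its other eigenvalues exceed $\kappa$.*
3. *$(H,\Omega,R)$ is the member $\tau=0$ of an analytic family of such triples as in (9), with $\tau\in R^d$ and fixed marked entries. If $Y_\kappa(\tau)$ continues the eigenvector $\mathcal CP$, then $\tau\mapsto(\langle c_i,Y_\kappa\rangle_*)_{i=1}^d$ has a non-singular derivative at $0$. Here all objects depend on $\tau$.*

*Then for every small $\eta>0$ there is $\tau=O(\eta)$ at which (9) has these properties. The Hessian has nullity $r^2$ and exactly $d$ negative eigenvalues. The map $L$ has a simple eigenvalue in $(0,1)$ whose eigenvector satisfies $Gw=0$, with $\partial(Gw)/\partial\tau$ non-singular. The derivative of $\nabla_Hf$ along $w$ is $\eta^2(g+O(\eta))$, and (A3) holds.*

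**Proof.** Assumption 1 makes $N$ non-singular, so the $c_i$ are independent. We proceed in four steps.

*Step 1: coordinates.* A variation $(\dot W,\dot H)$ has $x$-coordinates

$$U=\dot W+W\dot HH^\dagger,\qquad Y=\dot H(I-H^\dagger H).$$

It changes the product by $\dot X=UH+WY$. Let $\tilde U=U+\eta RY^T(HH^T)^{-1}$. Completing the square in the Hessian form $\|\dot X\|^2+2\eta\langle R,\dot W\dot H\rangle$ gives

$$\|\tilde UH\|^2+\|Y^T\mathbf 1\|^2+\eta^2\big(\|\Omega Y\|^2-\|H^\dagger YR^T\|^2\big). \tag{12}$$

Use the coordinates $\xi=(\tilde U,Y^T\mathbf 1)$ and $Y_0$, the orthogonal projection of $Y$ on $\mathcal Y$. The form (12) is positive definite in $\xi$, with Schur complement $\eta^2\mathcal A+O(\eta^4)$. Assumption 2 gives the stated inertia.

The linearized gradients are

$$\begin{aligned}G_W&=\tilde UHH^T,\\ G_H&=W^T\tilde UH+\eta\tilde U^TR+\mathbf 1\mathbf 1^TY+\eta^2\big(\Omega^T\Omega Y-(HH^T)^{-1}YR^TR\big).\end{aligned} \tag{13}$$

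They satisfy $W^TG_W=G_HH^T$. At $\eta=0$, the step sizes for $H_{bj}$ and $W_{ia}$ are $q_{bj}$ and $1/\Lambda_{aa}$.

*Step 2: fast modes.* Let $\eta=0$, so that $\xi=0$ exactly when $\dot X=0$. The linearized $H$-step subtracts $(u^T\dot X)_jq_j$ from column $j$, which makes $u^T\dot X=0$. The $W$-step then multiplies the remaining part of $U$ by $I-HH^T\Lambda^{-1}$. Thus $\xi^+=F_0\xi$, where $F_0$ has spectral radius less than one.

We also need the response to adding a vector $a$ to column $j$ just after an $H$-step. The $W$-step produces $\dot W=-(\mathbf 1^Ta)\,uh_j^T\Lambda^{-1}$. Call the resulting state $x_{a,j}$. It has $\dot X=(\mathbf 1^Ta)\,u\Phi_{j,:}$, so

$$(Gx_{a,j})_i=\Phi_{j_ij}\,\mathbf 1^Ta. \tag{14}$$

The next $H$-step subtracts $(\mathbf 1^Ta)\Phi_{jl}q_l$ from each column $l$, and nothing moves afterwards. Pairing the final $\dot H$ with elements of $\mathcal Y$ and using (10), we get

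$$L^kx_{a,j}:\qquad\xi=0,\quad Y_0=\sum_ba_bc_{bj},\qquad k\ge1. \tag{15}$$

*Step 3: slow modes.* By (13), all increments are linear in $(\xi,\eta^2Y_0)$, with coefficients analytic in $(\eta,\tau)$. Hence $L$ has the form

$$Y_0^+=Y_0+\eta^2L_{11}Y_0+L_{12}\xi,\qquad\xi^+=\eta^2L_{21}Y_0+F\xi.$$

The graph $\xi=\eta^2\Psi Y_0$ is invariant if

$$L_{21}+F\Psi=\Psi\big(I+\eta^2(L_{11}+L_{12}\Psi)\big).$$

As $I-F_0$ is invertible, the implicit function theorem gives an analytic solution $\Psi$. We claim that on this graph

$$G_H=\eta^2g(\mathcal AY_0)+O(\eta^3),\qquad Y_0^+=Y_0-\eta^2\mathcal{CA}Y_0+O(\eta^3). \tag{16}$$

Let $p'_j$ be the columns of $\mathcal AY_0$. We compute coefficients of $\eta^2$. By (13), the columns of $G_H$ are $\hat g_j=p'_j+\gamma_j\mathbf 1$ for some scalars $\gamma_j$. The identity $W^TG_W=G_HH^T$ gives $u^TG_W=\sum_j\gamma_jh_j^T$. The $H$-step adds $-\operatorname{diag}(q_j)\hat g_j$ to column $j$, after which

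$$u^TG_W=\sum_j(\gamma_j-q_j^T\hat g_j)h_j^T=-\sum_j(q_j^Tp'_j)h_j^T.$$

So the $W$-step adds $\beta(\mathcal AY_0)^T$ to $u^T\dot W$. On the graph, $\xi$ changes by only $O(\eta^4)$, so the effects of the two steps on $u^T\dot X$ cancel:

$$q_j^T\hat g_j=\beta(\mathcal AY_0)^Th_j.$$

This determines $\gamma_j$ and gives $\hat g=g(\mathcal AY_0)$. Pairing the $H$-increment with elements of $\mathcal Y$ and using (11) gives the second formula in (16).

By (16), $L$ has a simple eigenvalue $\lambda=1-\eta^2(\kappa+O(\eta+\|\tau\|))$. Scale its eigenvector $w$ so that $Y_0=\mathcal CP/\kappa$ at $\eta=0$, $\tau=0$. Then $\eta^{-2}Gw$ is analytic in $(\eta,\tau)$. At $\eta=0$ it is a positive multiple of the map in assumption 3, which vanishes at $\tau=0$. The implicit function theorem gives $\tau=O(\eta)$ with $Gw=0$. This proves everything except (A3).

*Step 4: the trapping set.* Differentiate (2) with respect to $\epsilon_l$. The numerator contributes nothing along $w$, because $Gw=0$. The denominators contribute the vector $\eta^2(\operatorname{diag}(q_{j_l})g_{j_l}+O(\eta))$ in column $j_l$. Thus

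$$\eta^{-2}L_lw\to x_{a,j_l},\qquad a=\operatorname{diag}(q_{j_l})g_{j_l}.$$

Multiplying $B$ by a positive number only rescales $\mathcal T$, so we replace $B$ by $\eta^{-2}B$.

Split $\ker\ell=\mathcal X_u\oplus\mathcal X_s$ into the expanding and contracting subspaces of $M$, and split $y$ and $B$ accordingly. The space $\mathcal X_u$ tends to the span of the $c_i$. Since $\mathcal{CA}c_i=-c_i$, (16) shows that on the slow graph

$$(Gy)_i=-\eta^2\langle c_i,Y_0\rangle_*+O(\eta^3)\|y\|. \tag{17}$$

Hence $t=Gy_u$ is a coordinate system on $\mathcal X_u$. By (15)–(17), the map $y\mapsto My-Bs/2$ acts there as

$$t^+=t+\eta^2\big((1+\kappa)t-Ns/2+o(1)\big) \tag{18}$$

for bounded $t$. For the contracting part we claim

$$\max_i\sum_{k\ge0}\sum_l|(GM^kB_s)_{il}|=\rho+o(1). \tag{19}$$

On the slow part of $\mathcal X_s$, (17) and the orthogonality of eigenspaces give $G=O(\eta^3)$. There $\sum_k\|M^k\|=O(\eta^{-2})$, so this part contributes $o(1)$. On the fast part the series converges uniformly in $\eta$. Its limit is $\rho$ by (14) and (15), because at $\eta=0$ the map $G$ vanishes on $\xi=0$.

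Fix $\rho<\rho_1<\rho_2<N_{\min}/(1+\kappa)$, and take $\eta$ small. Let

$$\mathcal T_s=\Big\{\sum_{k\ge0}M^k(B_ss^k/2+\zeta^k):\ \|s^k\|_\infty\le1,\ \zeta^k\in\mathcal X_s,\ \|\zeta^k\|\le\zeta_0\Big\}.$$

This set is compact, and every map $y_s\mapsto My_s-B_ss/2$ sends it into its interior. By (19), $\|Gy_s\|_\infty<\rho_1/2$ on $\mathcal T_s$ if $\zeta_0>0$ is small. Put

$$\mathcal T=\{\|t\|_\infty\le\rho_2/2\}\times\mathcal T_s.$$

Let $y$ and $s$ be as in (A3). If $|t_i|\ge\rho_1/2$, then $s_i=\operatorname{sign}t_i$, and (18) gives

$$|t_i^+|\le|t_i|+\tfrac12\eta^2\big((1+\kappa)\rho_2-N_{\min}+o(1)\big)<\rho_2/2.$$

Otherwise $|t_i^+|<\rho_1/2+O(\eta^2)<\rho_2/2$. Thus (A3) holds. □

We can now prove the main result. Its set of data matrices does not depend on $\sigma$ or $\delta$, so decreasing these parameters does not remove the trap.

**Theorem 3** *Let $n,m>r\ge3d\ge3$ and $K\ge1$. There are $\sigma_1>0$ and a non-empty open set $\mathcal V$ of positive $n\times m$ matrices with the following property. For all $V\in\mathcal V$, $0<\sigma\le\sigma_1$ and $0\le\delta\le\sigma_1$, there is a non-empty open set of positive starting points from which Algorithm 1 converges linearly to a positive stationary point $z^*$ such that*

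1. *the Hessian at $z^*$ has exactly $d$ negative eigenvalues, and*
2. *$f(z^*)>K\min_{W,H\ge0}f$.*

*If $m=r+1$, then $\mathcal V$ can be chosen to contain a matrix with an exact non-negative factorization.*

**Proof.** We choose parameters $\omega,\mu,\kappa,\eta$ in this order.

*The matrix $H$.* For $i\le d$, let $q_i^\circ\in R^r$ have entries $(0,\frac13,\frac23)$ on the triple $T_i=(3i-2,3i-1,3i)$ and zeros elsewhere. Mark the positions $(3i-2,i)$. Extend these vectors to a basis $q_1^\circ,\ldots,q_r^\circ$ by positive probability vectors, and write $\mathbf 1/r=\sum_j\alpha_jq_j^\circ$. Since $q_1^\circ,\ldots,q_d^\circ,\mathbf 1$ are independent, a generic extension has $\alpha_1,\ldots,\alpha_d\ne0$.

Let $e_b$ denote a coordinate vector. For small $\omega>0$ put

$$q_i=(1-\omega)q_i^\circ+\omega\frac{\mathbf 1-e_{3i-2}}{r-1}\quad(i\le d),\qquad q_j=q_j^\circ\quad(d<j\le r),$$

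$$H=\big[\,q_1,\ldots,q_{r-1},\ \underbrace{\omega^{-2}q_r,\ldots,\omega^{-2}q_r}_{m-r\text{ copies}},\ \omega\mathbf 1/r\,\big].$$

Only the marked entries of $H$ vanish. Let $\nu$ be the unit null vector of $H$ that is constant on the copies and has $\nu_m>0$. As $\omega\to0$, we have $\nu\to e_m$ and $\nu_i/\omega\to-\alpha_i$ for $i\le d$. Also $\nu_jh_j=O(\omega)$ for all $j$, and $\Lambda^{-1}=O(\omega^4)$.

Let $\mathcal P=\{p\in R^r:\mathbf 1^Tp=0\}$, and identify $p$ with $p\nu^T$. Then $\mathcal Y=\mathcal P\oplus\mathcal Y'$, where $\mathcal Y'$ consists of the elements supported on the copies. Since $\beta=0$ on $\mathcal Y'$, the operator $\mathcal C$ preserves both summands and is positive definite on $\mathcal Y'$, and $c_{bi}\in\mathcal P$ for $i\le d$. On $\mathcal P$, (10) and (11) give

$$\beta=O(\omega^5),\qquad\mathcal C\to I/r,\qquad c_{bi}/\nu_i\to e_b-q_i^\circ. \tag{20}$$

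In particular $c_i/\nu_i$ tends to the vector $a_i$ with entries $(1,-\frac13,-\frac23)$ on $T_i$.

*Assumption 1.* Put the entries $\operatorname{sign}(\alpha_i)(0,2,-1)$ on each $T_i$ and zeros elsewhere, and subtract the mean to obtain $p^\circ\in\mathcal P$. Then $a_i^Tp^\circ=0$. Let $P$ be the orthogonal projection of $p^\circ$ onto the complement of $c_1,\ldots,c_d$ in $\mathcal P$, so that $P\to p^\circ$. By (20),

$$\nu_l^{-2}\sum_bq_{bl}g_{bl}c_{bl}\to\tfrac23\operatorname{sign}(\alpha_l)(e_{3l-1}-e_{3l}),$$

and hence

$$\omega^{-3}N\to\frac{2r}9\operatorname{diag}(|\alpha_1|^3,\ldots,|\alpha_d|^3).$$

On the other hand $q_l^Tg_l=\beta(P)^Th_l$, so $\rho=O(\omega^5)$. Assumption 1 of Theorem 2 holds for small $\omega$ and all $\kappa<1$.

*Assumption 2.* Note that $\langle c_i,\mathcal CP\rangle_*=0$. Let $A_\kappa$ be the symmetric operator on $\mathcal P$ such that $\mathcal CA_\kappa$ equals $-1$ on the $c_i$, $\kappa$ on $\mathcal CP$, and $1$ on their $*$-orthogonal complement. Let $\Sigma\succ0$ represent the form $\|H^\dagger p\|^2$ on $\mathcal P$. Let $\mu_0>0$ be the least number for which $\Gamma_0=A_0+\mu_0\Sigma\succeq0$. Then $\Gamma_0$ is singular.

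Take $\mu$ slightly above $\mu_0$, and put $\Gamma=A_\kappa+\mu\Sigma$. Choose a unit vector $o\perp u$ and an isometry $O$ of $\mathcal P$ into $\{u,o\}^\perp$. This is possible because $n>r$. Define

$$\Omega=O\Gamma^{1/2}\text{ on }\mathcal P,\qquad\Omega\mathbf 1=0,\qquad R=\sqrt\mu\,o\nu^T.$$

By (11), $\mathcal A$ equals $A_\kappa$ on $\mathcal P$. On $\mathcal Y'$ it multiplies each column by $\Gamma\succeq(\mu-\mu_0)\Sigma$. So assumption 2 holds for small $\kappa>0$.

*Assumption 3.* The vector $p^\circ$ is not in the span of $q_1^\circ,\ldots,q_d^\circ,\mathbf 1$. We can therefore choose $\chi\perp q_1,\ldots,q_d,\mathbf 1$ with $\chi^Tp^\circ=1$, convergent as $\omega\to0$. Consider the family

$$(\Theta H,\ \Omega\Theta^{-1},\ R),\qquad\Theta=I+\sum_i\tau_ia_i\chi^T.$$

Since $\mathbf 1^T\Theta=\mathbf 1^T$, this moves $(W,H)$ along its orbit and leaves $V$ and $\nu$ unchanged. It fixes the marked columns and the last column. Thus (20) holds uniformly for small $\tau$, together with first derivatives in $\tau$.

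At $\kappa=0$ the eigenvector spans the kernel of $\mathcal A$, so we may take $Y_\kappa(\tau)=\Theta Y_\kappa(0)$. As $\omega\to0$,

$$\nu_i^{-1}\langle c_i,Y_\kappa\rangle_*\to a_i^T\Theta p^\circ=\|a_i\|^2\tau_i,$$

again with first derivatives. The derivative in assumption 3 is therefore non-singular for small $\omega$ at $\kappa=0$, and by continuity for small $\kappa>0$.

*The trap.* Theorem 2 now gives $V_0$ and $z_0$ satisfying (A1)–(A3) with $\sigma_0=0$. Consider the map from $\theta$ to the marked entries of $\theta H_0$ and the vector $\psi$. The marked entries are independent linear functions of $\theta$. The $\tau$-directions fix them and change $\psi$ with rank $d$. So the map has rank $2d$ at $\theta=I$.

By the implicit function theorem, for all $V$ near $V_0$ and all small $\sigma,\delta$, we can solve

$$H^*_{b_ij_i}=\sigma/2,\qquad\psi(\pi^*)=-(\sigma/2)Gy_c$$

with $\theta^*$ near $I$. Theorem 1 applies with $\epsilon=\sigma/2$. The limit has the same inertia as $z_0$.

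*The error.* We have $f(z_0)=\eta^2\mu/2$. Replacing $\Gamma$ by $\Gamma_0$ in (9) gives a matrix $V'$ of rank at most $1+(r-2)+1=r$. The ratio $\|V_0-V'\|/\eta$ does not depend on $\eta$, and tends to zero as $\mu\to\mu_0$ and $\kappa\to0$.

For small $\eta$, the matrix $V'$ has an exact non-negative factorization. To see this, split its singular values evenly between two factors with $r$ columns. As $V'\to uv^T$, the first columns tend to positive vectors and the others tend to zero. Multiplying both factors by an orthogonal matrix with first row $\mathbf 1^T/\sqrt r$ makes them positive.

Hence we can arrange $\min f\le\|V_0-V'\|^2/2<f(z_0)/K$. The strict inequality between $\min f$ and $f(z(V))/K$ persists near $V_0$.

If $m=r+1$, then $\mathcal Y'=0$, and we may instead take the least $\mu$ with $A_\kappa+\mu\Sigma\succeq0$. Then $V_0$ itself has rank at most $r$ and an exact factorization. □

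The substitution $(V,W,H,\sigma,\delta)\mapsto(t^2V,tW,tH,t\sigma,t^3\delta)$ maps runs to runs. So every $\sigma>0$ and $\delta\ge0$ is covered by some multiple of $\mathcal V$.

Rank two needs a different example, because the fast response $\rho$ is then comparable with $N$.

**Theorem 4** *Let $r=2$ and $n=m=5$. For all $\sigma>0$ and $\delta\ge0$ there is a non-empty open set of positive matrices $V$, each with a non-empty open set of starting points from which Algorithm 1 converges linearly to a positive strict saddle point.*

**Proof.** Let $h_j=(t_j,1-t_j)^T$, and mark the position $(2,2)$. The elements of $\mathcal Y$ are $P=\frac12(1,-1)^Ty^T$ with $Hy=0$. Put

$$X=\sum_jt_j(1-t_j)y_j,\qquad\zeta_j=\frac{t_j}{\Lambda_{11}}-\frac{1-t_j}{\Lambda_{22}}.$$

Then (10) and (11) become

$$g_{1j}=(1-t_j)y_j-\zeta_jX,\qquad g_{2j}=-t_jy_j-\zeta_jX,$$

$$\langle P,\mathcal CP\rangle=\sum_jt_j(1-t_j)y_j^2+(\Lambda_{11}^{-1}+\Lambda_{22}^{-1})X^2.$$

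First take $t=(1,1-\omega,\frac12,\frac12,\frac12)$, for which $\mathcal C\succ0$. By symmetry in the last three columns, $c_{12}$ and $c_{22}$ lie on the $\mathcal C$-invariant line spanned by

$$y=(2\omega-1,\ 1,\ -\tfrac23\omega,\ -\tfrac23\omega,\ -\tfrac23\omega).$$

For this vector $X=\omega/2-\omega^2$, so

$$g_{12}=\tfrac67\omega+O(\omega^2),\qquad g_{22}=-1+O(\omega),\qquad\langle P,\mathcal CP\rangle=\omega+O(\omega^2).$$

Thus $-\langle c_{22},c_{12}\rangle_*\to6/7$, whereas $\Phi_{22}\to5/7$ and $\zeta_2\to2/7$. Fix a small $\omega<1/4$. Then perturb $t$ slightly so that $t_1<1$ and $t_3,t_4,t_5$ are distinct, keeping

$$\mathcal C\succ0,\qquad-\langle c_{22},c_{12}\rangle_*>\Phi_{22}>0,\qquad\zeta_2\ne0. \tag{21}$$

The functionals $g_{22},g_{12},g_{21}$ are independent on the three-dimensional space $\mathcal Y$. Indeed, if all vanish, then $y_2=0$, $X=0$ and $y_1=0$. It follows that $\sum_{j\ge3}y_j(1,t_j,t_j^2)=0$, so $y=0$. We may therefore choose $P$ with $g_{22}=0$ and $g_{12}=g_{21}=1$. Then

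$$N=-t_2\langle c_{22},c_{12}\rangle_*,\qquad\rho=t_2\Phi_{22},$$

and (21) gives assumption 1 for small $\kappa$.

Let $\mathcal{CA}$ have eigenvalues $-1,\kappa,1$ on $c_{22}$, $\mathcal CP$ and their $*$-orthogonal complement. Rotating the first two eigenvectors by an angle $\tau$ in the $*$-metric gives assumptions 2 and 3, provided that these operators arise from (11). Take $\Omega=\gamma\,o(1,-1)$ with a unit vector $o\perp u$. Then

$$\langle P,\mathcal AP\rangle=\gamma^2\|y\|^2-c\|Ry\|^2,$$

where $c>0$ depends only on $H$. For large $\gamma$, a matrix square root supplies the required $R(\tau):\ker H\to\{u,o\}^\perp$, analytically in $\tau$.

Theorem 2 now gives (A1)–(A3) with $\sigma_0=\omega$. The only unmarked entry that may fail to exceed $\omega$ is $H_{21}$, and $g_{21}>0$. For small $\epsilon$, take the threshold $\omega+\epsilon$, $\theta^*=I$ and $\delta=0$, and adjust $\tau$ so that $\psi=-\epsilon Gy_c$. Then (7) holds, and it persists for an open set of $V$ and all small values of $\delta$.

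Finally, let $\sigma,\delta$ be given. Replace $(V,W,H)$ by $(abV,bW,aH)$, where $a=\sigma/(\omega+\epsilon)$. In the old variables, (2) has parameters $\omega+\epsilon$ and $\delta/(ab^2)$, while (3) has parameters $\sigma/b$ and $\delta/(a^2b)$. For large $b$, no entry of $W$ is lifted and Theorem 1 applies. □

Rank two is the smallest possible for positive data. If $r=1$ and $V>0$, every non-zero stationary point is positive, and hence optimal by the Perron–Frobenius theorem. Positive iterates cannot tend to the origin, since positive points near it have a smaller function value.

## 5 Avoiding Saddle Points: A Continuous Safeguard

We first show that no simple switching pattern can produce the traps above. Let $S_k$ be the set of entries lifted in iteration $k$. The *entropy* of the sequence $\{S_k\}$ is $\lim_{l\to\infty}l^{-1}\log n_l$, where $n_l$ counts its distinct words of length $l$. Eventually periodic sequences have entropy zero.

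**Theorem 5** *Let $V\ge0$ and $\sigma,\delta>0$. For almost every starting point, if Algorithm 1 converges to a non-degenerate strict saddle point, then $\{S_k\}$ has positive entropy.*

**Proof.** Let $z^*$ be such a saddle point. Near $z^*$, its zero entries are never lifted. For each set $S$ of the other entries, let $T_S$ be the smooth iteration whose barred entries equal $\sigma$ on $S$ and are unchanged elsewhere. It fixes $z^*$. Listing the positive entries first, its derivative at $z^*$ is

$$\begin{pmatrix}(I-D_2A)(I-D_1A)&E\\0&J\end{pmatrix}. \tag{22}$$

Here $A$ is the Hessian on the positive entries, and $D_1,D_2$ contain the step sizes for $H$ and $W$. The matrix $J$ is diagonal. Each of its entries is one minus a gradient entry divided by its denominator, and so lies in $[0,1]$.

By (5), Lemma 1 in Appendix A applies. We obtain $\vartheta>0$, a quadratic form $Q$, a vector $e$ with $Q(e)<0$, and a ball $\mathcal U$ around $z^*$ such that

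$$Q(T_Sz-T_Sz')\le(1+\vartheta)Q(z-z'),\qquad z,z'\in\mathcal U, \tag{23}$$

for all $S$. Suppose two runs stay in $\mathcal U$ and share their first $k$ patterns. If their starting points differ by $te$, then (23) forces $t^2\le C(1+\vartheta)^{-k}$. By Fubini's theorem, the starting points that stay in $\mathcal U$ and follow $k$ prescribed patterns have volume at most

$$C'(1+\vartheta)^{-k/2}. \tag{24}$$

If a run has entropy zero, then for some $l$ its words of length $l$ form a set $\mathcal B$ with $|\mathcal B|<(1+\vartheta)^{l/2}$. For fixed $l$ and $\mathcal B$, the runs that stay in $\mathcal U$ and use only these words start in a set of volume at most $C'|\mathcal B|^k(1+\vartheta)^{-kl/2}$, for every $k$. This set is null, and there are only countably many pairs $(l,\mathcal B)$.

The passage to arbitrary starting points follows Lee et al. (2019) and Muşat and Boumal (2025). Countably many of the balls $\mathcal U$ cover all the saddle points, so it suffices to show that preimages of null sets are null. The half-step $(W,H)\mapsto(W,H^+)$ has finitely many rational branches. On each, the Jacobian determinant is $\det(\partial H^+/\partial H)$. It equals $1$ at $W=0$, where the gradient vanishes and the denominators equal $\delta>0$. It is therefore non-zero almost everywhere, which gives the required property. The other half-step is symmetric. □

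To remove the trap, we let the lift shrink to zero with the gradient. Kanzow and Klug (2006) similarly improved the regularity of the scaling in affine-scaling Newton methods, for the purpose of fast local convergence.

**Algorithm 2** A continuous safeguard

Run (2) and (3) with (4) replaced by

$$\bar H_{bj}\equiv\max\big(H_{bj},\ \min(\sigma,-(\nabla_Hf)_{bj})\big), \tag{25}$$

and likewise for $\bar W$.

This needs only entrywise comparisons, so an iteration still costs $O(nmr)$.

**Theorem 6** *Let $V\ge0$ and $\sigma,\delta>0$. Algorithm 2 has the following properties.*

1. *The iterates are non-negative, $f$ is non-increasing, and every limit point is stationary.*
2. *The starting points from which it converges to a strict saddle point, degenerate or not, form a null set.*

**Proof.** Consider (2), and let $D_{bj}$ be its step sizes. An entry with a negative gradient increases. For any other entry $\bar H_{bj}=H_{bj}$, and its gradient is at most its denominator because $\bar H\ge H$. So $H^+\ge0$. By (5),

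$$f(W,H^+)\le f(W,H)-\tfrac12\sum_{b,j}D_{bj}(\nabla_Hf)_{bj}^2.$$

By (25), the sum vanishes exactly when $H$ satisfies the stationarity conditions. The same holds for (3). The iteration map $T$ is now continuous, so any limit point $z$ has $f(Tz)=f(z)$ and is stationary.

Next let $z^*$ be a strict saddle point. Each step is a numerator that vanishes at $z^*$, divided by a positive, locally Lipschitz denominator. There are two cases.

*Case 1: the entry or its gradient is positive at $z^*$.* The entry is not lifted near $z^*$, so the numerator is smooth.

*Case 2: both vanish.* The numerator is a product of two Lipschitz functions that vanish at $z^*$. Its Lipschitz constant on a ball around $z^*$ tends to zero with the radius.

Hence there is a matrix $\hat L$ with

$$Tz-Tz'=\hat L(z-z')+o(\|z-z'\|)\qquad\text{as }z,z'\to z^*.$$

It has the form (22), where the entries in Case 2 contribute ones to $J$. Lemma 1 gives (23) for $T$ itself. Now (24) bounds the volume of all starting points that stay in $\mathcal U$, for every $k$, so they form a null set. The last paragraph of the previous proof applies unchanged, because (25) also has finitely many rational branches. □

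The local argument also applies to Lee and Seung's update, which is smooth at positive points and satisfies (5) with $\delta=0$. Each saddle point in Theorems 3 and 4 thus has a neighborhood that their update leaves from almost every start. The attraction is created by the safeguard.

## 6 Discussion and Conclusions

Our examples are close to rank one, and the open sets of starting points that we construct become thin as $\sigma\to0$. They rule out an almost-everywhere guarantee for Algorithm 1, even for generic data, but they do not show that trapping is frequent in practice. Theorem 6 does not assert that the whole sequence converges. We have also not treated Lin's two algorithms for the Kullback–Leibler divergence.

The conclusions are as follows.

1. For every rank $r\ge2$, the safeguard that guarantees stationarity can make an interior strict saddle point attract an open set of starting points.
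2. For almost every trapped run, the safeguard switches forever, with positive entropy.
3. The cause is the discontinuity of the safeguard. Replacing (4) by (25) keeps stationarity and the cost per iteration, and avoids strict saddle points for all data and almost every start.

## A A Lemma on Quadratic Forms

**Lemma 1** *Let $A$ be a symmetric matrix with a negative eigenvalue, and split its indices into two blocks. Consider finitely many matrices $\hat L$ of the form (22). In each, suppose that $J$ has operator norm at most one, and that $D_i$ is diagonal, positive on block $i$ and zero elsewhere, with $D_i^{-1}\succeq A_{ii}$ on that block. Then there are $\vartheta>0$ and a quadratic form $Q$, negative somewhere, such that $Q\circ\hat L-(1+\vartheta)Q$ is negative definite for every $\hat L$.*

**Proof.** Let $L=(I-D_2A)(I-D_1A)$ and $q(x)=x^TAx$. Let $g_1$ be the first block of $Ax$, and $g_2$ the second block of $A(I-D_1A)x$. The assumption on $D_i$ gives

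$$q(Lx)\le q(x)-g_1^TD_1g_1-g_2^TD_2g_2.$$

The quantities $\|g_1\|+\|g_2\|$ and $\|Ax\|$ bound each other up to constant factors. Hence there are $c,C>0$, common to all the matrices, such that

$$q(Lx)\le q(x)-c\|Ax\|^2,\qquad\|Lx-x\|\le C\|Ax\|,\qquad|q(x)|\le C\|Ax\|^2.$$

The last inequality follows by diagonalizing $A$. Put $\vartheta=c/(2C)$ and $Q_0(x)=q(x)+\gamma\|x\|^2$. Then

$$\begin{aligned}Q_0(Lx)-(1+\vartheta)Q_0(x)&\le-\tfrac c2\|Ax\|^2+\gamma\big(2C\|x\|\|Ax\|+C^2\|Ax\|^2-\vartheta\|x\|^2\big)\\&\le-\big(\tfrac c2-\gamma C^2(1+2/\vartheta)\big)\|Ax\|^2-\tfrac{\gamma\vartheta}2\|x\|^2.\end{aligned}$$

For small $\gamma>0$ this is negative definite, and $Q_0$ is negative somewhere.

Finally let $Q(x,x')=Q_0(x)+K\|x'\|^2$. The block $E$ adds terms of size $O(\|x\|\|x'\|+\|x'\|^2)$, independent of $K$. The new summand adds at most $-K\vartheta\|x'\|^2$. A large $K$ completes the proof. □
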